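# THE DRAFT-PASS COMPLEXITY OF APPROACHING THE TOP-$B$ TREE WITHOUT PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allocate-then-sample decoding commits each slot of a draft tree before its token is drawn and never prunes it. Solvo adopts this order and approximates the globally best $B$ slots with a preset threshold, arguing that the correct threshold is available only after a larger pool has been expanded. We show that additional draft passes can replace that pool if earlier parents may receive new children, and we determine how many passes are needed. Our results concern Solvo's path-score objective in the worst case over trees of depth at most $D\ge2$, with an autoregressive drafter and unrestricted vocabulary. A deterministic rule commits only true top-$B$ slots and has relative loss at most $2(1-1/D)^R$ after $R$ passes. For sufficiently large budgets, no deterministic rule improves this by more than an absolute constant factor, so loss $\varepsilon$ takes about $D\ln(1/\varepsilon)$ passes. Randomization removes the dependence on $\varepsilon$: as $B\to\infty$ with $D$ fixed, the optimal expected loss tends to zero if and only if $R\ge 2D-1$.

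## 1 INTRODUCTION

Speculative decoding lets a small draft model propose tokens that a large target model checks in parallel, without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023). Dynamic-tree methods choose their proposals by path score, the product of draft probabilities from the root. EAGLE-2 expands a pool of candidates and keeps the $B$ with the highest scores (Li et al., 2024).

Pruning is awkward when candidates are sampled, because it can bias the tokens that survive (Hu et al., 2026). Solvo therefore commits slots before sampling, while keeping the global top-$B$ tree as its goal (Anonymous, 2026). Its Appendix A argues that the rank-$B$ score cannot be located without expanding first, and it settles for a threshold chosen in advance. DySpec met the same difficulty (Xiong et al., 2024). Its best-first construction takes $B$ draft passes, while its layerwise construction takes $D$ passes and must guess a threshold.

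We determine the trade-off between these two extremes. We keep the rule that a committed slot is never removed, and drop only the convention that pass $t$ works exclusively on layer $t$. The main tool is an inequality that Solvo uses in its stopping test: the scores of a node's children sum to at most its own score. This inequality limits how many good nodes can lie below an unexplored slot. A slot can thus be proved to belong to the top $B$ before most of that set has been seen.

All results below measure worst-case relative loss in total path score against the top-$B$ tree of depth at most $D$, with unrestricted vocabulary.

- **Global selection without pruning.** *Certified growth* has no threshold parameter and never commits a slot outside the top $B$. Its loss after $R$ passes is at most $2(1-1/D)^R$, whereas the standard guarantee for batched best-first search is $D/R$. It returns the exact top-$B$ tree within $D\ln(1/s_{(B)})+2D$ passes, where $s_{(B)}$ is that tree's smallest score.
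- **A matching deterministic lower bound.** Once $B$ exceeds a constant multiple of $D(1-1/D)^{-R}$, every deterministic rule has loss $\Omega((1-1/D)^R)$.
- **An exact randomized threshold.** For $D\le R\le 2D-1$ and $B\to\infty$, the optimal expected loss is $\Theta((2D-1-R)^2/D^2)$. Vanishing loss therefore takes exactly $2D-1$ passes with randomness, and is impossible in any fixed number of passes without it.

## 2 PRELIMINARIES

### 2.1 SCORE TREES AND GLOBAL PRUNING

Fix integers $D\ge2$ and $B\ge1$. A *score tree* is a finite ordered tree with root $r$, depth at most $D$, and positive scores satisfying

$$\Lambda(r)=1,\qquad \sum_{x\text{ child of }u}\Lambda(x)\le\Lambda(u).\tag{1}$$

Its non-root nodes are the slots. Solvo's slot scores satisfy (1), since the $j$th slot of $u$ has score $\Lambda(u)$ times the $j$th largest draft probability at $u$. We write $d(v)$ for depth and $\Lambda(A)=\sum_{v\in A}\Lambda(v)$. Sets of nodes always exclude the root. By (1), each layer of descendants of $u$ has total score at most $\Lambda(u)$.

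Write $u\prec v$ if $u$ has the higher score, and call $u$ a *predecessor* of $v$. Ties are broken lexicographically by path, with ancestors first. The *top-$B$ tree* $S$ consists of the first $B$ nodes in this order, or all nodes if there are fewer. It is ancestor-closed and maximizes

$$\tau(T)=1+\Lambda(T)$$

over sets of at most $B$ nodes.

The quantity $\tau$ is Solvo's acceptance-length proxy. Suppose that slots hold their ranked tokens and that the draft is calibrated, meaning that the target continuation begins with $v$ with probability $\Lambda(v)$. Then $\tau(T)$ is exactly the expected number of tokens per cycle under exact-match verification.

### 2.2 ALLOCATION IN DRAFT PASSES

An *allocator* knows $D$, $B$ and the number of passes $R$. It builds $\varnothing=T_0\subseteq T_1\subseteq\dots\subseteq T_R$ with $|T_R|\le B$. Pass $t$ has two steps.

1. The drafter evaluates the nodes committed in pass $t-1$, or the root if $t=1$. This reveals their children and the children's scores.
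2. The allocator commits any subset of the *open set* $O_t$, which consists of the uncommitted children of $T_{t-1}\cup\{r\}$.

The *loss* is $1-\tau(T_R)/\tau(S)$. Solvo is an allocator with at most $D$ passes that, apart from its final root refill, commits only depth-$t$ nodes in pass $t$. General allocators evaluate nodes of different depths in one batch, as SpecExec already does (Svirschevski et al., 2024).

## 3 METHOD

Both of our allocators bound the number of predecessors of an open node, and commit the node once this bound falls below the budget.

### 3.1 CERTIFIED GROWTH

An open node $u$ has $D-d(u)$ layers below it. Each contains at most $\Lambda(u)/\Lambda(v)$ predecessors of $v$. Define

$$K_t(v)=\bigl|\{u\in T_{t-1}:u\prec v\}\bigr|+\sum_{u\in O_t,\;u\prec v}\left(1+(D-d(u))\frac{\Lambda(u)}{\Lambda(v)}\right).\tag{2}$$

In pass $t$, *certified growth* commits every open $v$ with $K_t(v)<B$. All other open nodes remain available for later passes. The test requires one sort and prefix sums.

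### 3.2 PROBED GROWTH

**Probes.** A *probe* is a random path $Z_1,Z_2,\dots$ from the root. From $u$ it moves to child $x$ with probability $\Lambda(x)/\Lambda(u)$, and it dies with the remaining probability. It visits each node $v$ with probability $\Lambda(v)$. A dead probe takes a dummy value that ranks after every node and contributes zero to the sums below.

Set

$$\delta=(\ln B/B)^{1/3},\qquad n=\lceil B\delta\rceil,\qquad \sigma=2D\delta,\qquad B'=B-nD,$$

and assume $B'\ge1$. *Probed growth* runs $n$ independent probes. In pass $t\le D$ it advances each by one step and commits the nodes reached. This uses at most $nD$ slots.

**Rank estimates.** For $t\le D$, let $\widehat K_t(v)$ be the average over the probes of

$$Y_t(v)=\sum_{d=1}^{t}\frac{\mathbf 1\{Z_d\prec v\}}{\Lambda(Z_d)}+(D-t)\frac{\mathbf 1\{Z_t\prec v\}}{\Lambda(v)}.\tag{3}$$

For $t>D$, set $\widehat K_t=\widehat K_D$. In pass $t$, after advancing the probes, the allocator also commits every open $v$ with

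$$\widehat K_t(v)+\sigma/\Lambda(v)<B',\tag{4}$$

up to a total of $B'$ such commitments.

### 3.3 DISCUSSION

**Why a preset threshold falls short.** Let $D$ be a perfect square, let $2D$ divide $B$, and put $s=\sqrt D/B$. A *chain* is a path of equal-score nodes hanging from the root. Every threshold $\theta$ fails on one of two trees whose chains have length $D$.

- If $\theta>s$, take $B/D$ chains of score $s$. Solvo retains only root children, so $\tau\le2$, while $\tau(S)=1+\sqrt D$.
- If $\theta\le s$, take one chain of score $1/2$ and $B/(2\sqrt D)$ chains of score $s$. The budget lasts at most $2\sqrt D$ layers, so $\tau\le1+2\sqrt D$, while $\tau(S)\ge1+D/2$.

In either case Solvo obtains at most a $6/\sqrt D$ fraction of the optimum.

**Filling and verification.** Both allocators commit a slot before its token is drawn, so sampled tokens can be verified losslessly (Appendix C). Sampled tokens do affect the scores of their descendants. Our deterministic upper bounds then hold for each realized score tree, however its uncommitted slots are completed. The bound for probed growth requires the score tree to be independent of the probes' random bits. This holds for deterministic filling, and also when sibling slots sample independently from fixed disjoint sets of tokens.

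## 4 THEORETICAL GUARANTEES

### 4.1 Notations

Put $\gamma=D/(D-1)$, so that $D-1<1/\ln\gamma<D$. Let $\varepsilon_{\rm det}(D,R,B)$ be the infimum, over deterministic allocators, of the worst-case loss on score trees. Define $\varepsilon_{\rm rand}(D,R,B)$ in the same way for randomized allocators, using expected loss on a tree fixed in advance.

Let $c(v)$ be the pass in which $v$ is committed if the allocator keeps running, with $c(r)=0$. A node can satisfy a test before it is open. We call the first pass in which it does so its *release time* $g(v)$. The following lemma converts release times into commitments for both allocators.

**Lemma 4.1** (Release and commitment)**.** *Let $A$ be ancestor-closed, and let $g:A\to\{1,2,\dots,\infty\}$ be nondecreasing along paths. Suppose $c(v)\le\max\{g(v),\,c(\mathrm{parent}(v))+1\}$ on $A$. For integers $t$, put $U_t=\Lambda(\{v\in A:g(v)>t\})$. Then*

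$$\Lambda(A\setminus T_R)\le\frac1D\sum_{t=R-D+1}^{R}U_t .$$

### 4.2 Deterministic Allocators

**Theorem 4.2** (Certified growth)**.** *On every score tree and for every $R\ge1$, certified growth satisfies*

$$T_R\subseteq S,\qquad \Lambda(S\setminus T_R)\le2\gamma^{-R}\Lambda(S).$$

*Moreover, $T_R=S$ whenever $R\ge\lceil\log_\gamma(1/s_{(B)})\rceil+2D-1$, where $s_{(B)}=\min_{v\in S}\Lambda(v)$.*

A top-$B$ node is held back only when the nodes being committed have enough mass to displace it. Every delay is therefore paid for by score gained in the same pass. Appendix A turns this observation into $U_t\le\gamma^{-t}\Lambda(S)$.

An allocator could instead gamble on uncertified nodes. This gains at most a constant factor in the worst case.

**Theorem 4.3** (Deterministic lower bound)**.** *There are absolute constants $c_0,C_0>0$ such that, for all $D\ge2$, $R\ge1$ and $B\ge C_0D\gamma^R$,*

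$$c_0\gamma^{-R}\le\varepsilon_{\rm det}(D,R,B)\le2\gamma^{-R}.$$

*The lower bound remains true if the allocator may commit up to $c_0\gamma^{-R}B$ extra nodes and prune to $B$ nodes at the end.*

The hard tree consists of blocks of short chains with decreasing scores. Any block would fill the remaining budget if its chains were long, so the allocator must see them end before investing in the next block. A block of length $\ell$ then takes about $\ell$ passes and uses only about an $\ell/D$ fraction of the remaining budget. Appendix B varies the lengths so that the accumulated error is a constant factor, uniformly in $D$ and $R$.

### 4.3 Randomized Allocators

**Theorem 4.4** (Randomized trade-off)**.** *Let $R\ge D\ge2$, $B\ge D^2$ and $k=\max\{2D-1-R,\,0\}$. Then*

$$\frac{k(k+1)}{64D^2}\;\le\;\varepsilon_{\rm rand}(D,R,B)\;\le\;\frac{k(k+1)}{2D^2}+7D\left(\frac{\ln B}{B}\right)^{1/3}.$$

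*Probed growth attains the upper bound whenever that bound is below one.*

Probes inspect all score levels at once. Up to sampling error, the unreleased fraction falls as $1-t/D$ rather than $(1-1/D)^t$, and so it reaches zero at pass $D$.

**Corollary 4.5** (Pass complexity)**.** *For $\varepsilon\in(0,1)$, consider the least $R$ for which the optimal worst-case loss is at most $\varepsilon$ for all sufficiently large $B$.*

1. *For deterministic allocators it is $\log_\gamma(1/\varepsilon)\pm O(D)$.*
2. *For randomized allocators it is at most $2D-1$, with equality when $\varepsilon<1/(32D^2)$.*

*Proof.* Part 1 follows from Theorem 4.3 and $1/\ln\gamma<D$. For part 2, apply Theorem 4.4 with $k=0$ and $k=1$, and note that the optimal loss is nonincreasing in $R$. □

The randomness here selects slots and is not used by the verifier. The separation therefore also applies to greedy decoding with a calibrated draft.

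### 4.4 Connection to Batched Best-First Search

The natural baseline commits the best $W=B/R$ open nodes in every pass, where $R$ divides $B$. A standard count from parallel branch-and-bound (cf. Karp & Zhang, 1993) bounds its loss. Let $A$ be the top $(R-D)W$ nodes. Each pass either commits $W$ nodes of $A$ or commits all open nodes of $A$, and $D$ passes of the second kind exhaust $A$. Hence $A\subseteq T_R$ and the loss is at most $D/R$.

This argument uses only that scores do not increase along paths. Under that assumption alone, deterministic convergence cannot be geometric.

**Proposition 4.6** (Monotonicity is insufficient)**.** *Replace the inequality in (1) by $\Lambda(x)\le\Lambda(u)$ for each child $x$ of $u$. Let $K=\lceil R/(D-1)\rceil$ and $B\ge8KD$. Then every deterministic allocator has worst-case loss at least $1/(100K^2)$.*

Under (1), the baseline also has a guarantee at $R=D$, where the bound $D/R$ says nothing. Thus a constant fraction of the optimum is available at one pass per layer.

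**Proposition 4.7** (No additional passes)**.** *If $D$ divides $B$, batched best-first search with $R=D$ has loss at most $\gamma^{-D}<1/e$ on every score tree.*

## 5 RELATED WORK

**Tree construction.** EAGLE-2, OPT-Tree and SpecExec expand more nodes than they retain (Li et al., 2024; Wang et al., 2025; Svirschevski et al., 2024). Pan (2026) analyzes how the width of such layerwise expansion limits acceptance. DySpec, TALON and Solvo use preset absolute or relative thresholds (Xiong et al., 2024; Liu et al., 2026; Anonymous, 2026). Solvo and DySpec are the closest work, since both identify the difficulty studied here. Neither bounds the number of passes needed to overcome it. With one-pass block drafters, best-first selection needs no further backbone passes, and our question does not arise (Ringel & Romano, 2026; Zhou et al., 2026).

**Parallel selection.** Selection in heap-ordered trees has been studied with limited processors, memory or movement (Karp & Zhang, 1993; Pietracaprina et al., 2013; Borst et al., 2022). These models assume monotone keys rather than (1). Settling many provably safe nodes in one phase is an idea from parallel shortest paths (Crauser et al., 1998). Chaudhari (2026) uses uncovered probability mass to certify top-$K$ recommendations. Our separation resembles the one between deterministic and randomized parallel comparison algorithms (Valiant, 1975; Reischuk, 1985), although the models and proofs differ. Proposition 4.7 uses the greedy recurrence of Nemhauser et al. (1978).

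**Estimation by sampling.** The first sum in (3) is Knuth's (1975) estimator of tree size. Dell'Amico & Filippone (2015) use the same estimator for the rank of a string under a probabilistic model. Our analysis adds the bound on unseen layers, which lets commitments begin before the probes finish, together with matching lower bounds on passes.

## 6 CONCLUSION

Under the path-score objective, the global top-$B$ tree can be reached without discarding any node, provided earlier parents can be reopened. The cost is paid in draft passes. For large budgets and unrestricted vocabulary, deterministic allocators need $\log_\gamma(1/\varepsilon)\pm O(D)$ passes for worst-case loss $\varepsilon$, and randomized allocators need exactly $2D-1$ for vanishing loss. The exact optimal loss at $R=D$ and the best dependence on $B$ in Theorem 4.4 remain open.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 4.1

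Define

$$\omega(v)=\frac1D\bigl|\{t:R-D+1\le t\le R,\ t<g(v)\}\bigr|.$$

The right-hand side of the lemma equals $\sum_{v\in A}\Lambda(v)\omega(v)$. A probe visits $v$ with probability $\Lambda(v)$, and its nodes in $A$ form an initial path $v_1,\dots,v_L$ with $L\le D$. By taking expectations, it suffices to prove for every such path that

$$\bigl|\{j:c(v_j)>R\}\bigr|\le\sum_{j=1}^L\omega(v_j).$$

If the left-hand side is nonzero, let $m$ be the first index with $c(v_m)>R$. Unrolling the hypothesis on $c$ gives an index $i\le m$ with $c(v_m)\le g(v_i)+m-i$. Hence $y=\max\{R+1-g(v_i),0\}$ satisfies $y\le m-i<D$, and $\omega(v_i)=1-y/D$.

Put $\ell=L-i+1\le D$. The number of uncommitted nodes on the path is

$$L-m+1\le\ell-y\le\ell\,(1-y/D)=\ell\,\omega(v_i)\le\sum_{j=i}^{L}\omega(v_j),$$

where the last step uses that $\omega$ is nondecreasing along the path. □

### A.2 Proof of Theorem 4.2

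In the analysis, we use (2) for every node $v$, whether or not it has been revealed.

**Soundness.** An uncommitted predecessor of $v$ equals or descends from a unique open node $u$, and then $u\prec v$. By (1), each of the $D-d(u)$ layers below $u$ has at most $\Lambda(u)/\Lambda(v)$ nodes of score at least $\Lambda(v)$. So $v$ has at most $K_t(v)$ predecessors. In particular, $K_t(v)<B$ implies $v\in S$, and the budget is respected.

**Release times.** The quantity $K_t(v)$ is nondecreasing in $v$ along $\prec$. It is also nonincreasing in $t$. Indeed, committing $u\prec v$ replaces its term in (2) by

$$1+\sum_{\substack{x\text{ child of }u\\ x\prec v}}\left(1+(D-d(u)-1)\frac{\Lambda(x)}{\Lambda(v)}\right)\le1+(D-d(u))\frac{\Lambda(u)}{\Lambda(v)},$$

by $\Lambda(x)\ge\Lambda(v)$ and (1). Committing any other node changes nothing.

Thus $g(v)=\min\{t:K_t(v)<B\}$ is nondecreasing along $\prec$, and $c(v)=\max\{g(v),c(\mathrm{parent}(v))+1\}$. Induction on depth gives

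$$g(v)\le c(v)\le g(v)+d(v)-1.\tag{5}$$

The first uncommitted node of $S$ is open and has no open predecessor, so it satisfies the test. Hence every pass commits a node until $S$ is complete.

**The unreleased score.** Put $U_t=\Lambda(\{v\in S:g(v)>t\})$ and

$$H_t=\sum_{u:\,c(u)=t}(D-d(u))\Lambda(u).$$

We claim that $U_t\le H_t$ for $t\ge1$. If $U_t>0$, let $v$ be the first node of $S$ with $g(v)>t$, and let $m$ be its number of predecessors. Every open predecessor of $v$ is released and is therefore committed in pass $t$. So $B\le K_t(v)\le m+H_t/\Lambda(v)$. At most $B-m$ nodes of $S$ are unreleased, each with score at most $\Lambda(v)$. Thus $U_t\le(B-m)\Lambda(v)\le H_t$.

**Telescoping.** For $u\in S$, put $j=c(u)-g(u)$. By (5), $0\le j\le d(u)-1$. Since $\gamma\le e^{1/(D-1)}$ and $e^x(1-x)\le1$,

$$\gamma^{c(u)}(D-d(u))\le\gamma^{g(u)}\,\gamma^{j}(D-1-j)\le(D-1)\gamma^{g(u)}.$$

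The nodes released in pass $t$ have total score $U_{t-1}-U_t$, and every node committed by pass $N$ is released by pass $N$. Therefore

$$\sum_{t=1}^N\gamma^tU_t\le\sum_{t=1}^N\gamma^tH_t\le(D-1)\sum_{t=1}^N\gamma^t(U_{t-1}-U_t).$$

Using $(D-1)\gamma=D$, this rearranges to $\sum_{t=1}^N\gamma^tU_t\le\sum_{t=1}^N\gamma^{t-1}U_{t-1}$. Cancelling common terms gives

$$U_N\le\gamma^{-N}\Lambda(S).\tag{6}$$

This bound is trivial for $N\le0$. By Lemma 4.1 and the convexity of $j\mapsto\gamma^j$,

$$\Lambda(S\setminus T_R)\le\gamma^{-R}\Lambda(S)\cdot\frac1D\sum_{j=0}^{D-1}\gamma^j\le\frac{1+\gamma^{D-1}}2\,\gamma^{-R}\Lambda(S)\le2\gamma^{-R}\Lambda(S),$$

because $\gamma^{D-1}\le e$.

**Exact recovery.** Let $N=\lceil\log_\gamma(1/s_{(B)})\rceil$. Since $\Lambda(S)\le D$, inequality (6) gives $U_N\le Ds_{(B)}$. So at most $D$ nodes of $S$ are unreleased after pass $N$. By (5), all others are committed by pass $N+D-1$, and $D$ further passes commit the rest. □

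### A.3 Proof of the Upper Bound in Theorem 4.4

We may assume $7D\delta<1$. Since $B\delta\ge1$, we have $n\le2B\delta$, and hence $nD<B$.

**Uniform estimation.** We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's (1990) constant. If $F_n$ is the empirical distribution function of $n$ independent real samples with distribution function $F$, then

$$\Pr\bigl(\sup|F_n-F|>\delta\bigr)\le2e^{-2n\delta^2}.$$

Apply this to the rank of $Z_d$ for each $d\le D$, and note that $n\delta^2\ge\ln B$. With probability at least $1-2D/B^2$, at every depth, every interval of the order $\prec$ has empirical frequency within $2\delta$ of its probability. Call this event $\mathcal E$.

For $1\le t\le D$, let $N_t(v)$ count the predecessors of $v$ with depth at most $t$. Let $\mu_t(v)$ be the total score of those with depth exactly $t$. Then

$$\overline K_t(v):=\mathbb E\,Y_t(v)=N_t(v)+(D-t)\frac{\mu_t(v)}{\Lambda(v)}.$$

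For every node $u$,

$$\frac{\Lambda(v)}{\Lambda(u)}\mathbf 1\{u\prec v\}=\int_0^1\mathbf 1\{u\prec v,\ y\Lambda(u)<\Lambda(v)\}\,dy,$$

and for each $y$ the integrand is the indicator of an interval of $\prec$. So $\Lambda(v)Y_t(v)$ is a nonnegative combination of interval indicators with total weight $D$. On $\mathcal E$, for all $v$ and $t\le D$,

$$\bigl|\widehat K_t(v)-\overline K_t(v)\bigr|\le\sigma/\Lambda(v).\tag{7}$$

We work on $\mathcal E$ until the final step.

**Soundness.** Let $S'$ be the top-$B'$ tree. A predecessor of $v$ deeper than $t$ descends from a predecessor at depth $t$. By (1), $v$ therefore has at most $\overline K_t(v)$ predecessors. By (7), every node satisfying (4) lies in $S'$, so the cap of $B'$ commitments never blocks a node.

**Release times.** The left-hand side of (4) is nondecreasing along $\prec$. It is nonincreasing in $t$, because $Z_{t+1}\prec v$ implies both $Z_t\prec v$ and $1/\Lambda(Z_{t+1})\le1/\Lambda(v)$. Let $g(v)$ be the first pass in which (4) holds, or $\infty$ if there is none. Lemma 4.1 then applies with $A=S'$.

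**The unreleased score.** Fix $1\le t\le D$ with $U_t>0$, and let $v$ be the first node of $S'$ with $g(v)>t$. Since $v$ fails (4), inequality (7) gives $B'\le\overline K_t(v)+2\sigma/\Lambda(v)$. At most $B'-N_t(v)$ nodes of $S'$ are unreleased, so

$$U_t\le\Lambda(v)\bigl(B'-N_t(v)\bigr)\le(D-t)\mu_t(v)+2\sigma.$$

The released nodes are exactly the predecessors of $v$. By (1), they have total score at least $\mu_t(v)$ in each of the first $t$ layers. Thus $t\mu_t(v)\le\Lambda(S')-U_t$. Eliminating $\mu_t(v)$ gives $DU_t\le(D-t)\Lambda(S')+2\sigma t$. Since $U_t=U_D$ for $t>D$,

$$U_t\le\frac{\max\{D-t,0\}}{D}\,\Lambda(S')+2\sigma\qquad\text{for all }t\ge1.$$

**Conclusion.** For $R\ge D$, we have $\sum_{t=R-D+1}^{R}\max\{D-t,0\}=k(k+1)/2$. Lemma 4.1 gives

$$\Lambda(S'\setminus T_R)\le\frac{k(k+1)}{2D^2}\Lambda(S)+4D\delta.$$

Also, $\Lambda(S)-\Lambda(S')\le(nD/B)\Lambda(S)\le2D\delta\,\Lambda(S)$. Dividing by $\tau(S)=1+\Lambda(S)$ bounds the loss on $\mathcal E$ by $k(k+1)/(2D^2)+6D\delta$. The complement of $\mathcal E$ adds at most $2D/B^2\le D\delta$ to the expected loss. □

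### A.4 Proof of Proposition 4.7

Let $G_t=\Lambda(S)-\Lambda(T_t)$. For $u\in O_t$, let $k_u$ count the nodes of $S$ in the subtree rooted at $u$. By (1), their total score is at most $\min\{k_u,D\}\Lambda(u)$. Hence

$$G_{t-1}\le\Lambda(S\setminus T_{t-1})\le D\sum_{u\in O_t}\frac{\min\{k_u,D\}}{D}\,\Lambda(u).$$

The coefficients in the last sum lie in $[0,1]$ and add up to at most $B/D$. That sum is therefore at most the total score of the best $B/D$ open nodes, which is $G_{t-1}-G_t$. Thus $G_t\le(1-1/D)G_{t-1}$, and $G_D\le\gamma^{-D}\Lambda(S)$. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof Setup

The trees in B.2 and B.3 consist of at most $B$ chains hanging from the root. All nodes of a chain have the same *weight* in $(0,1]$. Scores are $z$ times the weights, where $z$ makes the root's children sum to one. Then $1\le\Lambda(S)\le zB$, so $\tau(S)\le2zB$. If the retained tree falls short of $S$ by total weight $G$, then

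$$\text{loss}\ge G/(2B).\tag{8}$$

A chain gains at most one node per pass. Whether it continues past a node is revealed only in the pass after that node is committed.

The same lower bounds on $\varepsilon_{\rm det}$ and $\varepsilon_{\rm rand}$ hold for normalized drafts. Spread the mass at each premature leaf evenly over $V$ new children, and continue uniformly to depth $D$. An allocator for the enlarged tree can be simulated on the original one. Any $B$ added nodes have total score at most $B/V$, which vanishes as $V\to\infty$.

### B.2 Proof of Theorem 4.3

The upper bound follows from Theorem 4.2. We prove the lower bound with $C_0=17^6e^{10}$ and $c_0=1/(2C_0)$.

**Parameters.** Set $b_{17}=17^6D$. For $i\ge18$, define

$$\ell_i=\Bigl\lceil\frac{6D}i\Bigr\rceil,\qquad h_i=\Bigl\lceil\frac{\ell_i}i\Bigr\rceil,\qquad a_i=\ell_i-h_i+1,\qquad w_i=1-\frac1i,$$

$$n_i=\Bigl\lceil\frac{b_{i-1}}{D-\ell_i}\Bigr\rceil,\qquad m_i=\Bigl\lceil\frac{n_i}{i^2}\Bigr\rceil,\qquad b_i=b_{i-1}+(n_i+m_i)\ell_i.$$

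Here $1\le a_i\le\ell_i\le\lceil D/3\rceil\le D/2$. Let $J\ge19$ be the least index with $\sum_{i=19}^Ja_i\ge R$.

**Size estimates.** Put $y_i=b_{i-1}/(D-\ell_i)$. We have $1-\ell_i/D\le1-6/i\le(1-1/i)^6$ and $b_i\ge b_{i-1}+y_i\ell_i=Dy_i$. Induction gives $y_i\ge i^6$ and $b_i\ge i^6D$. Consequently,

$$n_i\ge i^6,\qquad m_ih_i\ge i^4\cdot\frac{6D}{i^2}=6Di^2.\tag{9}$$

For an upper estimate, note that $n_i+m_i\le(y_i+1)(1+i^{-2})+1\le y_i(1+2i^{-2})$. Therefore

$$\frac{b_i}{b_{i-1}}\le(1+2i^{-2})\frac D{D-\ell_i}=(1+2i^{-2})\,\gamma\left(1+\frac{\ell_i-1}{D-\ell_i}\right).$$

We have $\ell_i-1<6D/i$, $\ \ell_i(\ell_i-1)\le2(\ell_i-1)^2$, and $h_i-1\le(\ell_i-1)/i\le6D/i^2$. Together with $D-\ell_i\ge D/2$, these give

$$\frac{\ell_i-1}{D-\ell_i}=\frac{a_i-1}D+\frac{h_i-1}D+\frac{\ell_i(\ell_i-1)}{D(D-\ell_i)}\le\frac{a_i-1}D+\frac6{i^2}+\frac{144}{i^2}.$$

Since $e^{1/D}\le\gamma$, it follows that $b_i/b_{i-1}\le\gamma^{a_i}e^{152/i^2}$. Moreover, $\sum_{i\ge18}i^{-2}\le1/17$, and the minimality of $J$ gives $\sum_{i=18}^Ja_i\le R-1+D$. Hence

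$$b_J\le17^6e^9D\gamma^{R+D-1}\le C_0D\gamma^R\le B.\tag{10}$$

**The base tree.** Let $\rho=\lfloor B/b_J\rfloor\ge1$, so that $B<2\rho b_J$. For $18\le i\le J$, *block $i$* consists of $\rho(n_i+m_i)$ chains of length $\ell_i$ and weight $w_i$. Add $B-\rho b_J$ chains of length one and weight one. Exactly $B-\rho b_{i-1}$ nodes have weight at least $w_i$. In particular, the tree has fewer than $B$ nodes.

Fix a deterministic allocator that may commit $X\le c_0\gamma^{-R}B$ extra nodes. By (10), $X\le DB/(2b_J)<\rho D$. We exhibit a tree on which its shortfall is at least $2\rho D$. By (8) and (10), its loss is then at least

$$\rho D/B\ge D/(2b_J)\ge c_0\gamma^{-R}.$$

Run the allocator on the base tree. Let $t_i$ be the first pass after which at least $\rho m_i$ chains of block $i$ each have at least $h_i$ committed nodes. Put $t_i=\infty$ if this does not occur within $R$ passes.

**Case 1: $t_{i-1}\ge t_i+a_i$ for all $19\le i\le J$.** Then $t_{18}\ge1+\sum_{i=19}^Ja_i>R$. At the end, at least $\rho n_{18}$ chains of block 18 each lack at least $a_{18}$ nodes. All these nodes belong to $S$. Since $a_{18}\ge17\ell_{18}/18\ge D/4$ and $w_{18}\ge1/2$, the shortfall is at least $18^6\rho D/8\ge2\rho D$.

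**Case 2: $t:=t_{i-1}<t_i+a_i$ for some $i$.** Then $t$ is finite and $t-a_i<t_i$. So at least $\rho n_i$ chains of block $i$ have at most $h_i-1$ committed nodes after pass $t-a_i$. (If $t\le a_i$, no node is committed at that time.) After pass $t-1$, these chains have at most $h_i-1+a_i-1=\ell_i-1$ committed nodes. Their last nodes are therefore not evaluated in the first $t$ passes.

Extend $\rho n_i$ of these chains to length $D$. The allocator makes the same commitments on the new tree through pass $t$. The number of nodes with weight at least $w_i$ is now

$$B-\rho b_{i-1}+\rho n_i(D-\ell_i)\ge B,$$

so every node of the new top-$B$ tree has weight at least $w_i$.

By pass $t$, however, the allocator has committed at least $x=\rho m_{i-1}h_{i-1}$ nodes of weight $w_{i-1}$. It can therefore retain at most $B+X-x$ nodes of weight at least $w_i$, and all its other nodes have weight at most $w_{i-1}$. By (9), its shortfall is at least

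$$(x-X)(w_i-w_{i-1})\ge\frac{6\rho D(i-1)^2-\rho D}{i(i-1)}\ge2\rho D.\qquad\square$$

### B.3 Proof of the Lower Bound in Theorem 4.4

Assume $k\ge1$, since otherwise there is nothing to prove. Note that $k\le D-1$. Put $a=\lceil k/2\rceil$, $h=k+1-a$ and $j=\lfloor B/D^2\rfloor\ge1$. We use two trees. Both contain:

- $jD$ *heavy* chains of weight $1$;
- $ja$ *light* chains of weight $1/2$ and length $D$;
- $B-jD^2$ chains of length one and weight $1$.

Heavy chains have length $D$ in the *long* tree and length $D-a$ in the *short* tree.

The trees can be distinguished only by evaluating a heavy node at depth $D-a$, which cannot happen before pass $D-a+1$. The expected number $x$ of light nodes committed in the first $D-a$ passes is therefore the same on both.

The long tree has exactly $B$ nodes of weight one. The expected shortfall there is at least $x/2$.

The short tree has exactly $B$ nodes in total, so all light nodes belong to $S$. After pass $D-a$, only $R-(D-a)=D-h$ passes remain, and each adds at most $ja$ light nodes. In expectation, at least $jah-x$ light nodes are missed. The expected shortfall is at least $(jah-x)/2$.

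On one of the two trees, the expected shortfall is thus at least $jah/4$. By (8) and $B<2jD^2$, the expected loss on that tree is at least

$$\frac{jah}{8B}\ge\frac{ah}{16D^2}\ge\frac{k(k+1)}{64D^2}.\qquad\square$$

### B.4 Proof of Proposition 4.6

Give the root $B$ children with scores $1-i/(2B)$ for $1\le i\le B$. Divide the passes into $K$ epochs of at most $D-1$ passes each. We specify the rest of the tree adaptively. Because the allocator is deterministic, it repeats the same run on the final tree.

At the start of each epoch, let $u$ be the best uncommitted root child. Make $u$ the first node of an equal-score chain of length $D-1$, unless it already is. The end of this chain cannot be evaluated during the epoch. Any node that has not been given children is declared a leaf when evaluated.

Suppose the allocator commits $y\ge B/(4K)$ root children in some epoch. Give the end of that epoch's chain $B$ children of score $\Lambda(u)$, and make no further changes. Every node of $S$ now has score at least $\Lambda(u)$, so the shortfall in score is at least

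$$\sum_{i=0}^{y-1}\frac i{2B}=\frac{y(y-1)}{4B}.$$

Since $y\ge4$ and $\tau(S)\le B+1\le17B/16$, the loss is at least $3/(272K^2)>1/(100K^2)$.

If no epoch has that many commitments, the allocator commits at most $B/4+KD\le3B/8$ nodes in total. Since $\Lambda(S)\ge B/2$, its loss is at least $B/(8(B+1))\ge1/16$. □

## C LOSSLESS VERIFICATION WITH REOPENED GROUPS

Solvo's theorem does not cover adding children to a non-root parent that has already been expanded. We include the extension for completeness and do not claim it as new. Zhou et al. (2026, Proposition 1) state a token-level version. The rule below is the local step of Traversal Verification and UniVer (Weng et al., 2025; 2026), and the proof is Solvo's martingale argument.

**Growth.** Each step chooses a retained node $u$ (possibly the root) and a token distribution $s$, using only the construction history and independent randomness. It then draws $Z\sim s$ and appends $uZ$ as the last child of $u$. Point masses give deterministic tokens. There are at most $B$ steps.

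**Verifier.** Let $p$ denote the target model. Each node $u$ carries a nonnegative vector $f_u$ on tokens, with total mass at most one. The verifier scans the nodes in post-order. At $u$, it outputs $ut$ and stops with probability $f_u(t)$ for each token $t$, and otherwise continues.

The vectors are computed after one target pass by replaying the growth, starting from $f_r=p(\cdot\mid r)$. When $uZ$ is appended, put

$$h=\min\{1,f_u(Z)/s(Z)\},\qquad\kappa=1-\sum_t\min\{f_u(t),s(t)\}.$$

Set $f_{uZ}=h\,p(\cdot\mid uZ)$, and replace $f_u$ by $f_u'=\max\{f_u-s,0\}/\kappa$. If $\kappa=0$, then $h=1$ and we leave $f_u$ unchanged. For $\kappa>0$, the mass of $f'_u$ is $1-(1-\sum_tf_u(t))/\kappa$. So all masses remain at most one and the root's remains exactly one, which ensures that the scan produces an output.

**Losslessness.** The new node is scanned immediately before $u$. Condition on the history before $Z$ is drawn and on the scan reaching this position. Since $\mathbb E[1-h]=\kappa$,

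$$\mathbb E\bigl[h\,\mathbf 1\{Z=t\}+(1-h)f_u'(t)\bigr]=\min\{f_u(t),s(t)\}+\max\{f_u(t)-s(t),0\}=f_u(t).$$

Now complete every output with the target model. An output from the new node has the law of a target continuation of $uZ$. By the identity above, the two nodes together produce a target continuation of $ut$ with the same expected probability as $u$ did before the step. The expected probability of scanning past them is also unchanged, and no other node is affected.

The completed output law is therefore a martingale over the growth steps. It starts at the target law and the number of steps is bounded, so the cycle is lossless.

## D LIMITATIONS

**Objective.** The bounds concern path scores. They are bounds on acceptance length under the calibration and filling assumptions of Section 2.1. They do not quantify the additional overlap that a sampling-aware verifier can recover. We report no experiments and make no claim about wall-clock speed.

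**Budget and vocabulary.** Theorem 4.2 holds for every budget, and Proposition 4.7 for every budget divisible by $D$. The lower bounds use a root degree that grows with $B$, so they do not settle the problem for a fixed Top-128 truncation. The constants in Theorem 4.3 are unoptimized, with $c_0$ near $10^{-12}$. The upper bound in Theorem 4.4 is informative only when $B/\ln B$ is large compared with $D^3$, far above Solvo's budget of 60.
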